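# Verifying Weak and Strong *k*-Step Opacity When Unobservable Steps Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-event system is $k$-step opaque if an intruder with partial observation cannot learn about visits to secret states made in the last $k$ steps. When a step is an observable event, Balun and Masopust verify both the weak and the strong variant in single-exponential time independent of $k$. We determine how far this independence extends when the steps are the occurrences of an arbitrary set of *counted* events, such as all events or the ticks of a clock. For weak opacity of deterministic systems over a fixed alphabet with at least two observable events, it extends if and only if every counted event is observable. Otherwise, the problem is undecidable for $k=\infty$, and for finite $k$ written in binary it is coNExp-complete or ExpSpace-complete, depending on the alphabet. Moreover, every algorithm then needs time $k^{\Omega(1)}$ on some fixed system, with no complexity assumption. Strong opacity of an $n$-state system remains verifiable independently of $k$, in time $2^{O(n^2)}$ up to a polynomial factor. Under the Exponential Time Hypothesis, the quadratic exponent is necessary when all events count and the alphabet is part of the input.

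## 1 Introduction

Opacity requires that an intruder, who knows the model of a system and sees some of its events, is never certain of a secret. If the secret loses its value after $k$ steps, two notions are in use. Weak $k$-step opacity (Saboori and Hadjicostis, 2011) forbids the intruder to know, for some $j\le k$, that the system was in a secret state exactly $j$ steps ago. Strong $k$-step opacity (Falcone and Marchand, 2015) forbids the intruder to know that a secret state was visited at some point of the last $k$ steps.

The cost of the early verification algorithms grows with $k$. For an $n$-state system, the secret observers of Wintenberg et al. (2022) have $O(2^{n(k+3)})$ states for the weak notion and $O((k+3)^n)$ states for the strong one. However, Yin and Lafortune (2017) showed that weak $k$-step opacity does not change beyond $k=2^n-2$. Balun and Masopust (2022) then verified it in time $O((n+m)2^n)$ for every $k$, where $m$ is the number of transitions of the projected automaton. They obtained the same bound for the strong notion by transforming it to the weak one with linearly many states. Han et al. (2022) gave another algorithm for the strong notion that is independent of $k$, and Balun et al. (2023) proved conditional lower bounds exponential in $n$.

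In all these results, a step is an event that the intruder observes. The lifetime of a secret, however, is often determined by the system and not by the sensors of the intruder. It may be measured in executed events, as is the delay in diagnosability (Sampath et al., 1995) and the prediction horizon in pre-opacity (Yang and Yin, 2020). It may also be measured in the ticks of a clock (Brandin and Wonham, 1994) that the intruder cannot read.

In this paper, we ask whether the results of Balun and Masopust extend to these ways of counting. We fix a set of *counted* events and call a counted unobservable event a *hidden step*. For deterministic systems in which every state is secret or nonsecret, we prove the following. In the first three items, the alphabet is fixed and has at least two observable events.

1. Without hidden steps, weak opacity can be verified in single-exponential time independent of $k$. With a hidden step, it is undecidable for $k=\infty$. For finite binary $k$, it is then coNExp-complete if at most one observable event is uncounted, and ExpSpace-complete otherwise (Theorem 5).
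2. With a hidden step, every algorithm for weak opacity needs time $k^{\Omega(1)}$ on some fixed system. In the ExpSpace case, every algorithm needs space $\Omega(nk)$ when $k$ is sufficiently large relative to $n$. This is optimal for nondeterministic algorithms. Both bounds are unconditional (Theorem 6).
3. The undecidability persists with a single secret state that is visited at most once (Theorem 8).
4. Strong opacity can always be verified in time $2^{O(n^2)}$, up to a polynomial factor (Theorem 10). If all events count and the alphabet is part of the input, time $2^{o(n^2)}$ is impossible under the Exponential Time Hypothesis (Theorem 12).

The lower bounds in items 1–3 use three events and no unobservable cycles.

We are not aware of earlier work on $k$-step opacity with hidden steps, but several results are close. Ibarra (1978) proved that equivalence of finite transducers is undecidable even if one of the two alphabets is unary, which makes the undecidability in item 1 plausible. Detecting an error in a computation by comparing symbols one row apart goes back to Meyer and Stockmeyer (1972). Bollig et al. (2026) use hidden marks for this comparison to prove ExpSpace-completeness of an epistemic temporal logic. Their observer knows the number of elapsed steps, and their formula is part of the input. Undecidability and coNExp-completeness are also known for opacity of timed automata, where the intruder does observe time (Cassez, 2009; André et al., 2024). We further borrow the representation of counters by differences of path weights from the theory of weighted automata (Almagor et al., 2011), and the packing of bits into integers from reductions to Subset Sum.

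## 2 Preliminaries

A *discrete-event system* (DES) is a deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function. We write $n=|Q|$, denote by $|G|$ the size of its description, and denote by $L(G)$ the set of strings $w$ for which $\delta(q_0,w)$ is defined. The states of a given set $Q_S\subseteq Q$ are *secret*, and all other states are *nonsecret*.

The alphabet is partitioned into the *observable* events $\Sigma_o$ and the *unobservable* events $\Sigma_{uo}$. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases the unobservable events. The elements of $P(L(G))$ are *observations*.

In addition, a set $\Sigma_c\subseteq\Sigma$ of *counted* events is given. The number of occurrences of counted events in $w$, that is, the number of *steps* of $w$, is denoted by $\|w\|$. We call the case $\Sigma_c=\Sigma_o$ the *ordinary counting*. A finite parameter $k$ is written in binary, and our upper bounds omit the time needed to read it.

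The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ (Impagliazzo et al., 2001). For space bounds $s$ that are at least logarithmic, nondeterministic space $O(s)$ is closed under complement (Immerman, 1988; Szelepcsényi, 1988) and is contained in deterministic space $O(s^2)$ (Savitch, 1970).

## 3 Verification of Weak *k*-Step Opacity

In this section, we formulate weak $k$-step opacity for an arbitrary set of counted events and classify its complexity.

**Definition 1.** Let $j\in\mathbb N$. A string $w\in L(G)$ is *$j$-secret* if $j\le\|w\|$ and $\delta(q_0,s)\in Q_S$ for every decomposition $w=st$ with $\|t\|=j$. An observation $v$ *reveals* $j$ if every $w\in L(G)$ with $P(w)=v$ is $j$-secret. For $k\in\mathbb N\cup\{\infty\}$, the DES $G$ is *weakly $k$-step opaque* ($k$-SO) if no observation reveals a number $j\le k$.

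Under the ordinary counting, $P(st)$ and $\|t\|$ determine $P(s)$ and $P(t)$. Definition 1 is then equivalent to the definition used by Balun and Masopust (2022), with $Q-Q_S$ as the set of nonsecret states.

For an illustration, let $a$ be observable and $u$ unobservable. Let $G$ consist of two paths from $q_0$, labeled $a\bullet aa$ and $uaa\bullet ua$, where the bullets mark the secret states. Under the ordinary counting, the two visits fall at different instants, and $G$ is $\infty$-SO. If all events count, the observation $aaa$ reveals that the system was in a secret state exactly two events ago.

Throughout this section, the sets $\Sigma$, $\Sigma_o$, and $\Sigma_c$ are fixed.

### 3.1 Upper Bounds

The second part of the following lemma adapts the secret observer of Wintenberg et al. (2022).

**Lemma 2.**

1. *If $\Sigma_c\subseteq\Sigma_o$, then $k$-SO is decidable in time $3^n n^{O(1)}$ for every $k\in\mathbb N\cup\{\infty\}$.*
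2. *For finite $k$, both $k$-SO and its negation are decidable in nondeterministic space $O(n(k+1))$. In particular, the problem is in ExpSpace.*
3. *If $|\Sigma_o-\Sigma_c|\le1$, then the problem for finite $k$ is in coNExp.*

*Proof.* (1) All strings with an observation $v$ have exactly the counted events of $v$. For $j\le\|v\|$, write $v=v_1v_2v_3$, where $\|v_2\|=0$, $\|v_3\|=j$, the string $v_1$ is empty or ends with a counted event, and $v_3$ is empty or begins with one. A string with observation $v$ is $j$-secret if and only if it visits only secret states between the last event of $v_1$ and the first event of $v_3$. If $v_1$ or $v_3$ is empty, this interval extends to the corresponding end of the string.

While reading $v$, we guess the factorization and maintain two sets $Z\subseteq X\subseteq Q$. The set $X$ consists of the states reached by the strings with the observation read so far. The set $Z$ consists of the states reached by those of them that have visited a nonsecret state in the interval. Both sets can be updated event by event, and $v$ reveals $j$ if and only if $X\neq\emptyset$ and $Z=\emptyset$ at the end.

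The least revealed number is therefore the length of a shortest path in a graph with $O(3^n)$ vertices. The edges reading counted events of $v_3$ have length one, and all other edges have length zero. We compute this number, if it exists, and compare it with $k$.

(2) For $j\le k$, we define a nondeterministic automaton over $\Sigma_o$ with states $Q\times\{\bot,0,\dots,j\}$. Its initial states are $(q_0,\bot)$ and $(q_0,i)$ for $1\le i\le j$. Every transition $\delta(p,\sigma)=q$ gives transitions labeled $P(\sigma)$ from $(p,\bot)$ to $(q,\bot)$, and from $(p,i)$ to $(q,i+\|\sigma\|)$ whenever $i+\|\sigma\|\le j$. For every nonsecret $q$, there is an $\varepsilon$-transition from $(q,\bot)$ to $(q,0)$.

Let $E_j(v)$ be the set of states reached under $v$. It meets $Q\times\{\bot\}$ if and only if $v$ is an observation. It meets $Q\times\{j\}$ if and only if some string with observation $v$ has fewer than $j$ steps or was in a nonsecret state $j$ steps before its end. Hence $v$ reveals $j$ if and only if $E_j(v)$ meets the first set and avoids the second. We guess $j$ and then guess $v$ event by event, storing $E_j(v)$ in $n(j+2)$ bits. The claim now follows from the results recalled in Section 2.

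(3) Suppose that $v$ reveals $j\le k$. Write $v=v_1v_2$, where $v_2$ is the shortest suffix with $j+1$ counted events, or $v_2=v$ if there is no such suffix. In the former case, whether a string with observation $v$ is $j$-secret depends only on the part of its path that begins with the first event of $v_2$. The set of these parts is determined by $v_2$ and $\delta(q_0,P^{-1}(v_1))$. We may therefore assume that $|v_1|<2^n$.

The string $v_2$ consists of at most $j+1$ counted events and at most $j+2$ powers of the uncounted observable event, if there is one. Each exponent can be reduced below $2^{n(j+2)}$ without changing $E_j(v)$. With the exponents in binary, $v$ has a description of exponential length. We guess this description and compute $E_j(v)$ in exponential time by repeated squaring of Boolean matrices. ∎

### 3.2 Encoding Computations

For the lower bounds, we assume that there are two observable events $a,b$ and a hidden step $u$. Each of $a$ and $b$ may or may not be counted. No other event is used.

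Let $M$ be a nondeterministic Turing machine with a single one-way infinite tape and a nonaccepting initial state. Let $x$ be its input, and let $r\ge1$. A computation *uses $S$ cells* if the input and all head positions lie in the first $S$ cells. The *content* of a cell is its tape symbol, together with the state of $M$ if the head scans the cell. Let $\Gamma_0$ be the set of pairs of contents, and let $\Gamma=\Gamma_0\cup\{\#\}$.

A *row* is a string $(c_1,c_1')\cdots(c_S,c_S')\#$ such that $c_1\cdots c_S$ is a configuration and $c_1'\cdots c_S'$ is one of its successors. Let $R$ be the set of nonempty concatenations of rows, not necessarily of equal length, such that

- the first row starts from the initial configuration on $x$,
- the length of the first row, including $\#$, is divisible by $r$, and
- the last row ends in an accepting configuration.

Since a move changes at most two adjacent cells, $R$ is recognized by a deterministic automaton with $r\cdot(|M|+|x|)^{O(1)}$ states. The *width* of $y\in R$ is the length of its first row.

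Let $F\subseteq\Gamma\times\Gamma$ consist of the pairs in which exactly one component is $\#$, and of the pairs $((c,c'),(e,e'))$ with $c'\ne e$. A string $y\in R$ of width $W$ is *valid* if $(y_i,y_{i+W})\notin F$ for all $1\le i\le|y|-W$. In a valid string, $\#$ occurs exactly at the multiples of $W$, and every row continues where the previous row ended. Thus a valid string exists only if $M$ accepts $x$. Conversely, an accepting computation with $T$ moves that uses $S$ cells gives a valid string of width $W$ and length $TW$ for every multiple $W>S$ of $r$.

The idea of the construction is to let one string of the system measure the width by hidden steps. Other strings with the same observation measure the distances of the pairs from $F$. The secret is protected exactly when one of these distances equals the width.

**Construction 3.** Let $\Delta=\Gamma\cup\{p,\vdash,\dashv\}$, where the three added letters are new. We identify the letters of $\Delta$ with distinct strings of $\{a,b\}^h$, where $h=\lceil\log_2|\Delta|\rceil$ depends only on $M$. Let $K=p^*{\vdash}R{\dashv}$. The DES $G(M,x,r)$ has three disjoint components.

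1. The *guard* generates all strings over $\{a,b\}$ that have no prefix in $K$. All its states are nonsecret.
2. The *timer* generates the prefixes of
$$(pu)^*\,{\vdash}\,u\bullet uuu\,(\Gamma_0^r u)^*\,\Gamma_0^{r-1}\#\,u\,\Gamma^*{\dashv}.$$
The bullet is not an event. It marks the only secret state of the timer.
3. The *checker* generates the prefixes of the union, over all $(\gamma,\gamma')\in F$, of
$$(pu)^*\,{\vdash}\,u\bullet u\,\Gamma^*\,u\,\gamma\,\Gamma^{r-1}u\,(\Gamma^r u)^*\,u\,\gamma'\,\Gamma^*{\dashv}.$$
Here the bullet marks the only nonsecret state of the checker.

We add nonsecret states $q_0,q_1,q_2$ with the transitions $(q_0,u,q_1)$ and $(q_1,u,q_2)$. From $q_0$, $q_1$, and $q_2$, the event $a$ leads to the initial state of the guard, the timer, and the checker, respectively. ⋄

The timer counts letters modulo $r$, and the checker does the same while remembering $\gamma$. Every choice in the two expressions is resolved by the next letter or by an occurrence of $u$. Hence $G(M,x,r)$ is a deterministic DES with $r\cdot(|M|+|x|)^{O(1)}$ states and no unobservable cycles. It can be constructed in time polynomial in $r+|M|+|x|$.

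**Lemma 4.** *If $M$ does not accept $x$, then $G(M,x,r)$ is $\infty$-SO. If $y$ is a valid string of width $dr$, then some observation of $G(M,x,r)$ reveals the number $\|y{\dashv}\|+d+3$.*

*Proof.* A string that visits no secret state is not $j$-secret for any $j$. Therefore, neither the empty observation nor an observation generated through the guard reveals anything. No component generates an observation with a proper prefix in $K$, because all letters have codes of the same length and nothing follows $\dashv$. It remains to consider the observations
$$v=a\,p^e\,{\vdash}\,y\,{\dashv},\qquad e\ge 0,\quad y\in R.$$
Let $dr$ be the width of $y$, and put $j=\|y{\dashv}\|+d+3$.

No string with observation $v$ goes through the guard, and exactly one goes through the timer. This string contains $d+3$ occurrences of $u$ after the bullet, and hence $j$ steps after the bullet. Since the bullet is entered and left by counted events, the string is $j$-secret. It is not $j'$-secret for any $j'\ne j$. Thus $v$ can reveal only $j$.

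The strings with observation $v$ that go through the checker correspond to the pairs $(i,d')$ with $d'\ge1$ and $(y_i,y_{i+d'r})\in F$. Such a string has $j'=\|y{\dashv}\|+d'+3$ steps after the bullet.

If $y$ is not valid, there is a pair with $d'=d$. The corresponding string is in a nonsecret state $j$ steps before its end, and so $v$ reveals nothing. This proves the first claim.

If $y$ is valid, we choose $e=d$. Every string through the checker now has $j'\ne j$. Apart from the bullet, its only nonsecret states are $q_0,q_1,q_2$. They are visited at least $j'+e+1>j$ steps before its end. The string is therefore $j$-secret, and $v$ reveals $j$. ∎

In particular, if $M$ accepts $x$ with $T$ moves using $S$ cells, then $G(M,x,1)$ reveals a number not exceeding
$$h\bigl(T(S+1)+1\bigr)+S+4. \tag{1}$$
If $a$ and $b$ are uncounted, it reveals $S+4$, regardless of $T$.

**Theorem 5.** *Fix an alphabet with $|\Sigma_o|\ge2$.*

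1. *If $\Sigma_c\subseteq\Sigma_o$, then $k$-SO is decidable in time $3^nn^{O(1)}$ for all $k\in\mathbb N\cup\{\infty\}$.*
2. *If $\Sigma_c\not\subseteq\Sigma_o$, then $\infty$-SO is undecidable. For finite $k$ given in binary, deciding $k$-SO is coNExp-complete if $|\Sigma_o-\Sigma_c|\le1$, and ExpSpace-complete otherwise.*

*Proof.* The upper bounds are those of Lemma 2. By Lemma 4, $G(M,x,1)$ is $\infty$-SO if and only if $M$ does not accept $x$, which gives the undecidability.

Let $M$ accept a language in NExp, let $T$ and $S$ be exponential bounds on its time and space, and let $k$ be the number (1). Then $k$ has polynomially many bits, and $G(M,x,1)$ is $k$-SO if and only if $M$ does not accept $x$. This proves coNExp-hardness.

If two observable events are uncounted, we take them as $a$ and $b$. For a machine $M$ with an exponential space bound $S$, the same equivalence holds with $k=S+4$. Since ExpSpace is closed under complement, the problem is ExpSpace-hard. ∎

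Thus, counting all events gives coNExp-completeness as soon as one event is unobservable. Counting only the ticks of a hidden clock gives ExpSpace-completeness.

Two observable events are necessary for the undecidability. If $|\Sigma_o|\le1$, an observation is determined by its length. The pairs $(|P(w)|,j)$ with $w\in L(G)$ and $j\in\mathbb N$ form an effectively semilinear set by Parikh's theorem (Parikh, 1966). So do the pairs arising from strings $w$ that are not $j$-secret. The difference of the two sets is effectively semilinear (Ginsburg and Spanier, 1966). Hence we can decide whether any number is revealed and compute the least one from $G$ alone.

### 3.3 Dependence on *k*

Theorem 5 does not exclude an algorithm for finite $k$ with running time $f(G)\cdot(\log k)^{O(1)}$, where $f$ grows very fast. Moreover, no single system is hard for all algorithms, because the values of $k$ for which it is $k$-SO form an initial segment of $\mathbb N$. We now show that every algorithm has a hard system of its own. The proof is a diagonalization in the style of the hierarchy theorems.

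A *verifier* is a deterministic or nondeterministic multitape Turing machine, with a read-only input tape, that accepts a pair $(G,k)$ with $k\in\mathbb N$ if and only if $G$ is $k$-SO.

**Theorem 6.** *Fix an alphabet with $|\Sigma_o|\ge2$ and $\Sigma_c\not\subseteq\Sigma_o$, and let $A$ be a verifier.*

1. *There are $\epsilon>0$ and an $\infty$-SO DES $G$ such that, for all sufficiently large $k$, every accepting computation of $A$ on $(G,k)$ takes time at least $k^\epsilon$.*
2. *If $|\Sigma_o-\Sigma_c|\ge2$, there is $c>0$ with the following property. For every sufficiently large $n$, there is an $\infty$-SO DES $G$ with at most $n$ states such that, for all sufficiently large $k$, every accepting computation of $A$ on $(G,k)$ uses at least $cnk$ work cells.*

*Proof.* We begin with (2), taking $a$ and $b$ uncounted. Let $M$ be the following one-tape machine. Its input $x$ is the description of a one-tape machine $N$. It guesses $r\ge1$ and $k\ge4$, writes them side by side in binary, constructs $G(N,x,r)$, and simulates a computation of $A$ on $(G(N,x,r),k)$. It accepts if this computation accepts and $M$ itself has used fewer than $r(k-3)$ cells. To make the last test, $M$ keeps its used cells marked. It counts them and computes $r(k-3)$ in binary on extra tracks of these cells, so the test needs no new cell.

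Let $x$ be the description of $M$, and put $G_r=G(M,x,r)$. Suppose that $M$ accepts $x$ with the guesses $r$ and $k$. This computation gives a valid string of width $r(k-3)$. By Lemma 4, some observation of $G_r$ reveals $k$. However, $A$ has accepted $(G_r,k)$, which is a contradiction. Hence $M$ does not accept $x$, and every $G_r$ is $\infty$-SO by Lemma 4.

Consider an accepting computation of $A$ on $(G_r,k)$ with $s$ work cells, where $k\ge4$. The machine $M$ simulates it in at most $Cs+C_r\log k$ cells, where $C$ depends only on $A$, and $C_r$ only on $A$ and $r$. Since $M$ does not accept,
$$Cs+C_r\log k\ \ge\ r(k-3).$$
Thus $s\ge rk/(2C)$ for all sufficiently large $k$. Finally, $G_r$ has at most $C'r$ states for a constant $C'$ depending only on $A$, and we choose $r=\lfloor n/C'\rfloor$.

To prove (1), we use another machine $M$. Its input $x$ describes a one-tape machine $N$ and a number $e\ge1$. It guesses $k\ge2^e$, constructs $G(N,x,1)$, and simulates a computation of $A$ on $(G(N,x,1),k)$, counting the number $\tau$ of simulated moves. It accepts if $A$ accepts and $\tau^e\le k$. There is a constant $C$ such that every accepting computation of $M$ takes time and space at most $(|x|+\tau+\log k)^C$.

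Let $x$ describe $M$ and $e$. In an accepting computation on $x$, we have $\tau\le k^{1/e}$ and $|x|=O(\log k)$. The number (1) is then at most
$$C'\bigl(k^{1/e}+\log k\bigr)^{2C},$$
where $C'$ depends on neither $e$ nor $k$. For $e\ge4C$, this is $O(\sqrt k)$, uniformly in $e$. We can therefore fix $e$ so large that it is at most $k$ for all $k\ge2^e$.

If $M$ accepted $x$ with a guess $k$, then $G=G(M,x,1)$ would not be $k$-SO, although $A$ accepted $(G,k)$. Hence $M$ does not accept $x$, and $G$ is $\infty$-SO. It follows that, for $k\ge2^e$, every accepting computation of $A$ on $(G,k)$ has more than $k^{1/e}$ moves. ∎

Part (1) excludes running time $f(G)\cdot k^{o(1)}$ for every function $f$, computable or not. Part (2) matches the nondeterministic space bound of Lemma 2 up to a constant factor.

### 3.4 A Single Secret State

Almost all states of the checker are secret. We now show that the undecidability does not depend on this feature. It already holds for the question whether the intruder can ever tell exactly how long ago a one-time secret visit took place.

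Consider a program with two counters, numbered 1 and 2, that are initially zero. An instruction increments a counter, halts, or tests a counter for zero and decrements it on the nonzero branch. Halting of such programs is undecidable (Minsky, 1967).

**Construction 7.** We use four states $0,1,2,3$, called *places*, and the following *commands*. The commands are encoded by distinct strings of equal length over $\{a,b\}$.

- For $i\in\{1,2\}$, place $i$ has a loop labeled $\mathit{inc}_i\,u$, and every other place has a loop labeled $\mathit{inc}_i$.
- For $i\in\{1,2,3\}$, place $i$ has a loop labeled $\mathit{dec}_i$, and every other place has a loop labeled $\mathit{dec}_i\,u$.
- For $i\ne i'$, every place has a loop labeled $\mathit{copy}_{i,i'}\,u$. In addition, a path labeled $u\,\mathit{copy}_{i,i'}$ leads from $i$ to $i'$.
- The command $\mathit{move}$ leads from place 3 to place 0 and loops at the other places.
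- The command $\dashv$ leads from place 0 to a state without outgoing transitions.

The labels leaving a place form a prefix code. Merging their common prefixes therefore gives a deterministic automaton.

Let $K$ consist of the strings $\mathit{copy}_{0,1}\,\mathit{copy}_{0,2}\,y\,{\dashv}$, where $y$ describes a path in the control graph of the program from the initial to a halting instruction. An increment of counter $i$ is written as $\mathit{inc}_i$. The zero branch of a test of counter $i$ is written as $\mathit{copy}_{i,0}$, and the nonzero branch as any string of
$$\mathit{copy}_{i,3}\ \mathit{dec}_3^{+}\ \mathit{move}\ \mathit{dec}_i .$$
The language $K$ is regular, and we build its guard as in Construction 3. From the initial state $q_0$, the event $a$ leads to the guard, and a path labeled $u\bullet ua$ leads to place 0. The bullet marks the only secret state. ⋄

**Theorem 8.** *Fix an alphabet with $|\Sigma_o|\ge2$ and $\Sigma_c\not\subseteq\Sigma_o$. Then $\infty$-SO is undecidable even for DESs without unobservable cycles and with a single secret state that no string visits twice.*

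*Proof.* We show that the DES of Construction 7 is not $\infty$-SO if and only if the program halts. As in Lemma 4, only an observation $av$ with $v\in K$ can reveal a number. Every string with this observation passes the secret state, and is $j$-secret exactly when $j$ is the number of its steps after that state. Hence $av$ reveals a number if and only if all these strings contain equally many occurrences of $u$.

These strings correspond to the routes through the places that follow the commands of $v$ and are at place 0 before $\dashv$. One of them, the *reference*, stays at place 0 throughout. For a route following a prefix of the commands, let its *offset* be its number of occurrences of $u$ minus that of the reference after the same prefix. The commands $\mathit{copy}$ and $\mathit{move}$ preserve offsets. The commands $\mathit{inc}_i$ and $\mathit{dec}_i$ change the offset of a route at place $i$ by $+1$ and $-1$, respectively, and preserve all other offsets.

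After the first two commands, there is exactly one route at each of the places 1 and 2, and between instructions there is none at place 3. From then on, a route at place 0 neither leaves it nor changes its offset. Thus $av$ reveals a number if and only if every route entering place 0 has offset zero.

As long as all branches taken are correct, the offset at place $i\in\{1,2\}$ equals the value $c_i$ of counter $i$. A zero branch sends a route with offset $c_i$ to place 0. A nonzero branch with $e\ge1$ commands $\mathit{dec}_3$ sends a route with offset $c_i-e$ to place 0. The first offset is zero exactly when $c_i=0$, and the second can be made zero exactly when $c_i>0$. Consequently, a revealing observation exists if and only if the actual run of the program halts. ∎

Since $k$-SO is decidable for every finite $k$, no computable function of $n$ can replace the bound $2^n-2$ of Yin and Lafortune (2017) for these systems.

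## 4 Verification of Strong *k*-Step Opacity

Hidden steps affect the strong notion much less. In this section, the sets $\Sigma$, $\Sigma_o$, and $\Sigma_c$ are part of the input.

**Definition 9.** The *age* of $w\in L(G)$ is the minimum of $\|t\|$ over all decompositions $w=st$ with $\delta(q_0,s)\in Q_S$. It is $\infty$ if there is no such decomposition. For $k\in\mathbb N\cup\{\infty\}$, the DES $G$ is *strongly $k$-step opaque* ($k$-SSO) if every observation is the projection of a string of $L(G)$ whose age is infinite or greater than $k$.

Under the ordinary counting, this is the definition used by Balun and Masopust (2022). For $k=\infty$, it does not depend on $\Sigma_c$, and their algorithm applies unchanged. We therefore consider only finite $k$.

### 4.1 An Algorithm Independent of *k*

We keep the largest possible age for every state, as does the secret observer of Wintenberg et al. (2022). The additional point is that large values of $k$ need not be distinguished, even in the presence of cycles of hidden steps.

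**Theorem 10.** *Let $k\in\mathbb N$ and $\kappa=\min\{k,n3^n\}$. Then $G$ is $k$-SSO if and only if it is $\kappa$-SSO. This can be decided in time*
$$(\kappa+3)^n\,|G|^{O(1)}\ \le\ 2^{O(n^2)}|G|^{O(1)},$$
*and the problem is in PSpace.*

*Proof.* For $v\in\Sigma_o^*$ and $q\in Q$, let $g_v(q)$ be the supremum of the ages of the strings with observation $v$ that lead to $q$. It is $-\infty$ if there is no such string. The string $v$ violates $k$-SSO if and only if $0\le\max_q g_v(q)\le k$.

Extending a string of age $z$ by a path $\pi$ gives a string of age $f_\pi(z)$. Here $f_\pi(z)=z+\|\pi\|$ if $\pi$ enters no secret state. Otherwise, $f_\pi(z)$ is the number of steps of $\pi$ after its last secret state. With $f_\pi(-\infty)=-\infty$, we have, for $\sigma\in\Sigma_o$,
$$g_{v\sigma}(q)=\sup_{p,\pi} f_\pi\bigl(g_v(p)\bigr), \tag{2}$$
where $\pi$ ranges over the paths from $p$ to $q$ with a label in $\sigma\Sigma_{uo}^*$.

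Let the *type* of $g_v$ record, for every state, whether its entry is $-\infty$, finite, or $\infty$. By (2), the type of $g_{v\sigma}$ is determined by $\sigma$ and the type of $g_v$. Suppose that $G$ is not $k$-SSO. Then some $g_v$ has a finite entry and no entry $\infty$. Since there are $3^n$ types, we may choose such a $v$ with $|v|<3^n$.

Let $w$ be any string with observation $v$, and let $t$ be its suffix after the last visit to a secret state. Suppose that an unobservable factor of $t$ contains $n$ counted events. The states reached by these events are nonsecret, and so two of them coincide. Repeating the cycle between them gives strings with observation $v$ and unbounded age, which is impossible. Therefore, the age of $w$ is
$$\|t\|\le |v|+(n-1)(|v|+1)<n3^n .$$
Hence $G$ is not $(n3^n)$-SSO, and so it is not $\kappa$-SSO. The converse holds because $\kappa\le k$.

For the algorithm, we truncate the entries of $g_v$ at $\kappa+1$, which leaves at most $(\kappa+3)^n$ vectors. By (2), the truncation of $g_{v\sigma}$ is determined by $\sigma$ and the truncation of $g_v$. To compute it, we find the states reached under $\sigma\Sigma_{uo}^*$ and give the secret ones the value zero. For the nonsecret ones, we solve a longest-path problem, in which a reachable unobservable cycle of nonsecret states containing a counted event gives the value $\kappa+1$. This takes polynomial time, and $g_\varepsilon$ is treated in the same way.

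Searching the reachable vectors gives the time bound. Guessing the observation while storing one vector needs only polynomial space. ∎

### 4.2 A Matching Lower Bound

Under the ordinary counting, Balun and Masopust avoid storing an age for every state. We now show that, with hidden steps, the ages of $n$ states can carry $\Omega(n^2)$ relevant bits.

Let $\varphi$ be a formula with $\mu$ clauses of three literals each, and let $D$ be an integer with $\log_2\mu\le D\le\sqrt\mu$. By repeating clauses, which at most doubles $\mu$, we arrange that $D$ divides $\mu$. Put $\rho=3\mu/D$, and identify the occurrences of literals with the pairs $(i,d)$, where $1\le i\le\rho$ and $0\le d<D$. We use $2\rho$ *registers* $(i,\beta)$ with $\beta\in\{0,1\}$, all initially zero.

We first define an acyclic graph $B$ consisting of a source, a sequence of stages, and a sink. A stage is a set of disjoint paths. The last node of each path has an edge to the first node of every path of the next stage. The source and the sink are connected to the first and the last stage in the same way. A node labeled $(i,\beta,d)$ adds $2^d$ to the register $(i,\beta)$.

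- Every variable occurring in $\varphi$ has a stage with two paths, one for each truth value. For every occurrence $(i,d)$ of the variable, the path has a node $(i,\beta,d)$, where $\beta$ is the resulting value of the literal.
- Every clause has a stage with seven paths, one for each way of *claiming* values for its three occurrences so that at least one is true. For an occurrence $(i,d)$ with claimed value $\beta$, the path has a node $(i,1-\beta,d)$.

Consider a path from the source to the sink. Let $\xi_i$ and $\eta_i$ be the $D$-bit numbers formed by the actual and the claimed values of the occurrences $(i,d)$, respectively. The final contents of the registers $(i,1)$ and $(i,0)$ are
$$2^D-1+(\xi_i-\eta_i)\qquad\text{and}\qquad 2^D-1-(\xi_i-\eta_i).$$
Both are below $2^D$ if and only if $\xi_i=\eta_i$. Thus $\varphi$ is satisfiable if and only if some path leaves all registers below $2^D$. On every path, the final contents sum to $L=2\rho(2^D-1)$.

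Next, we describe a *controller* that performs the additions one unit at a time. Its $O(D)$ bits store a node of $B$, initially the source, and a $D$-bit counter, initially zero. Let $d(p)$ be the last component of the label of a node $p$, and let $d(p)=0$ for the source. The controller has the following events.

- For a labeled node $p$ and $0\le e<d(p)$, the event $\mathit{next}_{p,e}$ requires that the node is $p$, the counter bit $e$ is 0, and all lower bits are 1. It sets bit $e$ to 1 and the lower bits to 0.
- For an edge $(p,p')$, the event $\mathit{go}_{p,p'}$ requires that the node is $p$ and the lowest $d(p)$ counter bits are 1. It sets these bits to 0 and the node to $p'$.
- The event $\dashv$ requires that the node is the sink.

Every requirement prescribes the values of some bits, and every update sets some bits to constants. A sequence of events is *legal* if all requirements are met. The legal sequences ending with their first $\dashv$ correspond to the paths from the source to the sink, with exactly $2^{d(p)}$ events spent at each node $p$ before the sink. They all have length $L+2$. We say that the events $\mathit{next}_{p,e}$ and $\mathit{go}_{p,p'}$ *feed* the register in the label of $p$, if $p$ has a label.

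**Construction 11.** The observable events of $G_\varphi$ are the events of the controller and a new event $\mathit{start}$. The only unobservable event is $u$, and all events are counted.

1. There is a state $\mathit{trap}$ with a loop under every event of the controller.
2. Every bit of the controller has two states, one for each value. An event leads from such a state to $\mathit{trap}$ if it requires the opposite value. Otherwise, $\dashv$ is undefined, and any other event of the controller leads to the state for the updated value of the bit.
3. Every register has states $z,s,s'$ with the transitions $(z,u,s)$ and $(s',u,s)$. The events feeding the register lead from $s$ to $s'$. The event $\dashv$ leads from $s$ to a state without outgoing transitions. The remaining events of the controller loop at $s$.
4. A chain of $u$-transitions starts in the initial state and has one state for each bit and each register. From it, $\mathit{start}$ leads to the state for the initial value of the bit, or to the state $z$ of the register.

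The states $z$ are the only secret states, and $k=L+2+2^D$. ⋄

**Theorem 12.** *The DES $G_\varphi$ is constructed in polynomial time, has $O(\mu/D)$ states, and $k=2^{O(D)}$. It is $k$-SSO if and only if $\varphi$ is unsatisfiable.*

*Consequently, unless ETH fails, $k$-SSO over alphabets given as part of the input can be decided neither in time $2^{o(n^2)}$ nor in time $k^{o(n)}$, up to a factor polynomial in the input size. This holds even if all events are counted and only one is unobservable.*

*Proof.* The number of states is $O(D+\rho)=O(\mu/D)$, the number of events is $O(\mu D)$, and $k=O(\rho2^D)=2^{O(D)}$.

The empty string has infinite age. Consider an observation $\mathit{start}\,v$. The strings that start in the states of the bits never visit a secret state. While the events of $v$ are legal and differ from $\dashv$, these strings occupy exactly the states describing the current values of the bits. If $v$ contains no $\dashv$, they all survive. If an illegal event occurs no later than the first $\dashv$, one of them enters $\mathit{trap}$ and survives. In both cases, the observation does not violate $k$-SSO.

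Otherwise, $v$ is legal up to and including its first $\dashv$. Only the strings going through the registers can execute this event, and they cannot continue. Hence $v$ ends there and describes a path of $B$ from the source to the sink. There is exactly one string with this observation for each register. If the final content of the register is $c$, the age of the string is $1+(L+2)+c$. This is at most $k$ if and only if $c<2^D$. A violating observation therefore exists if and only if $\varphi$ is satisfiable.

For $D=\lfloor\sqrt\mu\rfloor$, both $n^2$ and $n\log k$ are $O(\mu)$. Either of the stated running times would decide satisfiability in time $2^{o(\mu)}$. ∎

### 4.3 Weak versus Strong *k*-Step Opacity

Under the ordinary counting, the strong notion reduces to the weak one with linearly many states, and both are in PSpace. With hidden steps, we obtain the following limits on transformations.

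**Corollary 13.**

1. *Unless ETH fails, no polynomial-time transformation maps instances of $k$-SSO with $n$ states, an arbitrary alphabet, and all events counted to equivalent instances of ordinary weak $k'$-step opacity with $o(n^2)$ states.*
2. *Over an alphabet with a hidden step and two uncounted observable events, weak $k$-step opacity with finite binary $k$ has no polynomial-time reduction to strong $k'$-step opacity, under any counting.*

*Proof.* A transformation as in (1), followed by the algorithm of Balun and Masopust (2022), would contradict Theorem 12. By Theorems 5 and 10, a reduction as in (2) would give ExpSpace = PSpace, contradicting the space hierarchy theorem. ∎

## 5 Conclusions

We determined for which ways of counting steps opacity can be verified independently of $k$. For the weak notion over a fixed alphabet, this is possible exactly when every counted event is observable or there is at most one observable event. In all other cases, the dependence on $k$ is unavoidable without any complexity assumption, and the infinite-step problem is undecidable. For the strong notion, independence of $k$ always survives. Its price, under ETH and for growing alphabets, is an exponent quadratic in the number of states.

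Our results do not change the known bounds for the ordinary counting. They show that those bounds rely on the intruder seeing every step that counts. We leave open whether the lower bound of Theorem 12 holds over a fixed alphabet.
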